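\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\CV}{\mathcal V}
\newcommand{\CU}{\mathcal U}
\newcommand{\CL}{\mathcal L}
\newcommand{\RR}{\mathbb R}
\newcommand{\KK}{\mathbb K}
\newcommand{\FF}{\mathbb F}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fl}{\mathfrak l}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fs}{\mathfrak s}
\newcommand{\wt}{\widetilde}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\spn}[1]{\langle #1\rangle}

\begin{document}

\title[Systems without Differential Invariants]{Bracket Generating Control Systems without Differential Invariants are Generically Flat}
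\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Klotz and Vassiliou asked what a large supply of symmetries implies for the dynamic feedback linearization of a control system. We prove that a smooth, bracket generating system whose time-preserving symmetries have no differential invariant other than time is generically flat, that is, flat on a dense open set of jets. So are its quotients by symmetry algebras that are regular, meaning that each prolongation has generically constant rank. Transitivity to a finite order is enough: there is an integer $k(n)$, which we do not compute, such that a bracket generating system with $n$ states is generically flat once its symmetries are generically transitive on the time slices of its $k(n)$-th prolongation. We also determine the Lie algebras whose regular, state transitive actions always force a bracket generating system to be generically flat. They are those with no finite-dimensional quotient of dimension greater than one. These results come from a structure theorem for arbitrary symmetry algebras, which rests on Cartan's classification of primitive Lie algebras of vector fields.
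\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
A control system is flat if its trajectories correspond one-to-one, through formulas involving no integration, to tuples of arbitrary functions of time. Flat systems can be linearized by dynamic feedback \cite{FLMR}, and symmetry is a practical tool for finding the formulas. The method of \cite{CKV} starts from a static feedback linearizable quotient by a Lie group and then imposes a further condition on the equations that reconstruct the trajectories.

Klotz and Vassiliou \cite{KV} analyse when such quotients exist. They close by asking which groups always produce them, how large a group has to be, and what many symmetries imply for dynamic feedback linearization. This paper addresses the last question, together with the versions of the first two in which the goal is flatness of the system itself.

The dimension of the group does not decide the matter. Hilbert's equation $\dot z=\ddot y^{\,2}$ \cite{Hi} and its higher order analogues have linearizable quotients and symmetry groups of arbitrarily large dimension, yet none is flat. What counts is how many derivatives of a trajectory the symmetries can move. Call a system \emph{$k$-transitive} if its time-preserving infinitesimal symmetries generically span all directions in the variables $x,u,\dot u,\dots,u^{(k)}$. Call it \emph{homogeneous} if this holds for every $k$, so that time is its only differential invariant. We prove the following for smooth, bracket generating systems with any number of inputs.
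\begin{enumerate}
\item A homogeneous system is generically flat, and so is its quotient by any regular symmetry algebra (Theorem \ref{main}).
\item For $n$ states, $k(n)$-transitivity already implies generic flatness, where $k(n)$ depends only on $n$. This applies in particular to finite-dimensional Lie groups (Theorem \ref{finite}).
\item A Lie algebra forces generic flatness in all of its regular, state transitive actions if and only if it has no finite-dimensional quotient of dimension greater than one (Theorem \ref{which}).
\item For any regular symmetry algebra, the system is generically recovered from its quotient by one equation on a finite-dimensional Lie group and a set of uncoupled arbitrary functions (Theorem \ref{normal}).
\end{enumerate}
Here ``generically'' means near every point of a dense open set of infinite jets, and ``regular'' means that each prolongation has generically constant rank. We say nothing about singular points. No linearizable quotient is assumed, and no restriction is placed on the form of the system.

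\subsection{Outline of Paper}
\begin{itemize}
\item Section \ref{setup} fixes terminology, builds a field in which generic calculations with smooth functions are legitimate, and defines quotients.
\item Section \ref{filtrations} describes two kinds of filtration that yield flat outputs, and shows that they survive symmetry reduction.
\item Section \ref{primitive} collects the facts needed about primitive Lie algebras.
\item Section \ref{tower} contains the structure theorem. Above its differential invariants and a finite-dimensional extension of them, every system is a tower of steps of these two kinds.
\item Section \ref{results} deduces the four results above.
\item Section \ref{examples} gives examples, including the lower bound $k(n)\ge n$.
\end{itemize}

\subsection{Relation to Other Work}
Linearizable quotients were studied in \cite{DTV} and used for dynamic linearization in \cite{CKV,KV26}. For mechanical systems, \cite{WKK} gives conditions under which group variables are flat outputs. Each of these flatness criteria needs hypotheses beyond the symmetry. It is shown in \cite{KV} that quotients of static feedback linearizable systems are static feedback linearizable. Those systems are homogeneous, and Theorem \ref{main} gives the counterpart for flatness on the whole homogeneous class.

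In the opposite direction, Respondek \cite{Re} describes the symmetries of linearizable and contact systems through their flat outputs. For distributions of rank two, an infinite-dimensional symmetry algebra is known to force the Goursat normal form at generic points; see \cite{AK} and \cite{Kr}, which also treats rank three. We are not aware of an earlier theorem deducing flatness from transitivity alone for an arbitrary number of inputs.

Several ingredients are borrowed. Integrating an invariant system along a Jordan--H\"older series goes back to Lie and Cartan; see \cite{Ku}. The module of one-forms and its derived flag are used as in \cite{AMP}. Proposition \ref{free} is a relative form of the linearization test of \cite{GS} and of the result of \cite{CLM} on systems with one more state than inputs. Lemma \ref{ideals} is a familiar device from the theory of differentiably simple algebras \cite{Bl,Gu68}. The two cases in the proof of Theorem \ref{structure} parallel the division of finite simple Lie conformal algebras into current and Virasoro algebras \cite{DK}.

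\section{Control Systems, Symmetry and Quotients}\label{setup}

\subsection{Flatness and symmetry algebras}
A \emph{control system} is an equation
\[
\dot x=f(t,x,u),\qquad x\in\RR^n,\quad u\in\RR^m,
\]
where $f$ is smooth on an open set $M$, possibly disconnected, and $f_u$ has rank $m\ge1$. We identify it with the distribution $\CV=\operatorname{span}\{\partial_t+f\partial_x,\partial_u\}$. It is \emph{bracket generating} if iterated brackets of sections of $\CV$ span $TM$. In that case $\CV$ has no nonconstant local first integral.

The prolongation $M_k$ has coordinates $t,x,u,\dots,u^{(k)}$. The limit $M_\infty$ carries the product topology and the total derivative
\[
D=\partial_t+f\partial_x+\sum_{j\ge0}u^{(j+1)}\partial_{u^{(j)}}.
\]
Functions on $M_\infty$ are smooth and depend on finitely many variables.

\begin{defn}[\cite{FLMR}]
Two systems are \emph{dynamically equivalent} near given points if there are mutually inverse maps between neighbourhoods in their infinite prolongations that preserve $t$ and $D$. Here we also allow inputs that occur in no equation, called \emph{arbitrary functions}. A system is \emph{flat} near a point if it is equivalent there to a system consisting only of arbitrary functions, its \emph{flat outputs}. It is \emph{generically flat} if this holds on a dense open subset of $M_\infty$.
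\end{defn}

As in \cite{CKV}, flat outputs may depend on $t$; see however Remark \ref{autonomous}.

A \emph{control symmetry} is a local vector field $X$ on $M$ with $Xt=0$ and $[X,\CV]\subset\CV$. It preserves $\CV\cap\ker dt$, so it has the local form $\xi(t,x)\partial_x+\chi(t,x,u)\partial_u$. It prolongs to each $M_k$, and its prolongation commutes with $D$.

\begin{defn}
A \emph{symmetry algebra} $\fg$ is a sheaf of Lie algebras of control symmetries. An action of a Lie algebra gives one, consisting of the fields that agree locally with its generators. Let $\Gamma_k\subset TM_k$ be spanned by the prolonged local sections. We say that $\fg$ is
\begin{enumerate}
\item \emph{regular} if each $\Gamma_k$ has a constant rank $\rho_k$ on a dense open set;
\item \emph{$k$-transitive} if $\Gamma_k=\ker dt$ on a dense open set;
\item \emph{state transitive} if the components $\xi$ span $\RR^n$ on a dense open set.
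\end{enumerate}
The system is \emph{homogeneous} if the sheaf of all its control symmetries is $k$-transitive for every $k$.
\end{defn}

An analytic action of a Lie algebra on an analytic system with connected $M$ is always regular.

\subsection{Generic germs}
A \emph{cylinder} is the preimage in $M_\infty$ of an open subset of some $M_k$. Fix a maximal filter $\CU$ of nonempty cylinders. If the union of two cylinders is dense in a member of $\CU$, then one of the two belongs to $\CU$. Let $\KK$ be the ring of functions defined on members of $\CU$, two being identified if they agree on a member.

The ring $\KK$ is a field, since $\{h\ne0\}$ and the interior of $\{h=0\}$ have dense union. Local constructions can be carried out in $\KK$, because an open subset of $M_k$ contains a dense disjoint union of open sets subordinate to any given cover. In particular, $\KK$ is ordered by sign, positive elements have square roots, and irreducible polynomials of odd degree have roots, by the implicit function theorem. So $\KK$ is real closed. The field $\FF=\KK(i)$ is algebraically closed, of characteristic zero and of the cardinality of the continuum. Hence
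\begin{equation}\label{isC}
\FF\cong\mathbb C\quad\text{as an abstract field.}
\end{equation}

Let $\Omega$ be the $\KK$-space of one-forms, $J_k$ the span of the coordinate differentials of $M_k$, and $J_{-1}=\spn{dt,dx}$. A subspace $E$ is \emph{involutive} if $dE\subset E\wedge\Omega$. It is \emph{finite over} $B\subset E$ if $\dim E/B<\infty$. We extend scalars to $\FF$ without change of notation, and a bar denotes conjugation.

\begin{lem}\label{frobenius}
Let $B$ be spanned by real exact forms, and let $E$ be involutive and finite over $B$. If $E$ is real, or if $E$ is complex and $E\cap\overline E=B$, then $E$ is spanned by exact forms.
\end{lem}

\begin{proof}
Let $\omega_j$ be a basis of $E$ modulo $B$. Only finitely many forms $db_l\in B$ are needed to express the involutivity of the $\omega_j$. So $\spn{db_l,\omega_j}$ is an involutive system of constant rank on an open subset of some $M_k$. Apply the Frobenius theorem. In the complex case this system meets its conjugate in the involutive system $\spn{db_l}$, and the complex Frobenius theorem \cite{Ni} gives the same conclusion.
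\end{proof}

Lie differentiation along $D$ makes $\Omega$ a finitely generated module over the principal ideal domain $\KK[D]$ of differential operators. The torsion of a finitely generated $\KK[D]$-module is its largest finite-dimensional $D$-stable subspace.

\begin{defn}
A \emph{subsystem} is a $D$-stable subspace $B\subset\Omega$ that contains $dt$ and is spanned by exact forms. Its \emph{closure} is the preimage of the torsion of $\Omega/B$. It is \emph{closed} if this torsion vanishes. A subspace $B'\supset B$ is \emph{free over $B$} if there are $y_1,\dots,y_s\in\KK$ such that the forms $dD^jy_a$, $j\ge0$, are a basis of $B'$ modulo $B$.
\end{defn}

\begin{lem}\label{closure}
The closure $B'$ of a subsystem $B$ is a closed subsystem, finite over $B$. If $\CV$ is bracket generating, then $\spn{dt}$ is closed.
\end{lem}

\begin{proof}
Exterior differentiation induces a $\KK$-linear map $B'/B\to\Lambda^2(\Omega/B')$ commuting with $D$. Its image is finite-dimensional and $D$-stable. By the Leibniz rule, so is the subspace of $\Omega/B'$ spanned by all contractions of the image. That subspace is therefore zero. Hence $B'$ is involutive, and Lemma \ref{frobenius} applies.

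The map $D:J_k/J_{k-1}\to J_{k+1}/J_k$ is injective for $k\ge0$, so the closure of $\spn{dt}$ lies in $J_{-1}$. Write it as $\spn{dt,dw}$. Locally $Dw=\phi(t,w)$, and first integrals of this equation are first integrals of $\CV$. So the tuple $w$ is empty.
\end{proof}

A \emph{chart} of a subsystem $B$ is a pair of finite tuples $(w,v)$ in $\KK$ such that $dt,dw,dD^jv$ $(j\ge0)$ is a basis of $B$ and $dDw\in\spn{dt,dw,dv}$. Locally it defines a system $\dot w=\phi(t,w,v)$.

\begin{lem}\label{transfer}
Two charts of a subsystem define systems that are dynamically equivalent near the images of every point of some member of $\CU$. In particular, if $\Omega$ is free over $\spn{dt}$, then $\CV$ is flat near every point of a member of $\CU$.
\end{lem}

\begin{proof}
The differentials of each pair of tuples lie in the span of finitely many basis forms of the other chart. So, near each point of a member of $\CU$, each pair is a function of finitely many coordinates of the other chart. We need these substitutions to respect the equations and to be mutually inverse. This amounts to finitely many identities in finitely many coordinates, together with their total derivatives. Shrink the member so that the coordinates involved from each chart are independent. The identities hold on $M_\infty$, so they hold identically in those coordinates.
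\end{proof}

\subsection{Quotients}\label{quotients}
When $\CU$ is fixed, we also write $\fg$ for the Lie algebra of sections of $\fg$ defined on members of $\CU$, two being identified if they agree on a member. It acts on $\KK$ and $\Omega$. A subspace of $\Omega$ is \emph{invariant} if it is stable under $\CL_X$ for all $X\in\fg$.

Let $A\subset\Omega$ be the annihilator of $\fg$, and put $A_k=A\cap J_k$ for $k\ge-1$. Each $A_k$ is involutive, being the annihilator of a Lie algebra of vector fields in finitely many variables. So $A$ is an invariant subsystem. Moreover,
\begin{equation}\label{Ak}
A_{k-1}=\{\omega\in A_k: D\omega\in A_k\},\qquad k\ge0,
\end{equation}
because the same is true of the $J_k$.

Suppose that $\fg$ is regular. By Baire's theorem, the points $p\in M_\infty$ at which every $\Gamma_k$ has rank $\rho_k$ are dense. Call $\CU$ \emph{adapted} if it contains all cylinders around such a point $p$. Then every member of $\CU$ has $p$ in its closure, and $\dim J_k/A_k=\rho_k$. By \eqref{Ak}, the integers $\rho_k-\rho_{k-1}=m-\dim A_k/A_{k-1}$ do not increase. Their limit $r$ is the \emph{functional rank} of $\fg$.

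For large $k$ write $A_k=\spn{dt,dq}$ and $A_{k+1}=A_k\oplus\spn{dv}$. Then $(q,v)$ is a chart of $A$. On a member of $\CU$, the $m-r$ functions $v$ are independent as functions of $u^{(k+1)}$. There the invariants $t,q,D^jv$ are all independent, and a dimension count shows that they form a complete set in every large order. We call the resulting system
\[
\dot q=h(t,q,v)
\]
the \emph{quotient} $\CV/\fg$. It is defined locally, up to dynamic equivalence. For the control admissible groups of \cite{DTV,KV} it is a prolongation of the usual quotient.

\section{Brunovsk\'y and Contact Filtrations}\label{filtrations}

Let $B$ be a subsystem. By a \emph{filtration of $B'$ over $B$} we mean an increasing sequence $(Q_j)_{j\in\mathbb Z}$ of subspaces, finite over $B$, with union $B'$, such that $Q_j=B$ for $j\ll0$ and
\begin{equation}\label{derived}
Q_{j-1}=\{\omega\in Q_j: D\omega\in Q_j\}\quad\text{for all }j.
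\end{equation}
A \emph{Pfaff pair} over $B$ consists of an involutive space $Q$ and a subspace $\Theta=B\oplus\spn\theta$ of $Q$ such that $D\theta\in Q$ and the class of $d\theta$ modulo $\Theta$ lies in $\Lambda^2(Q/\Theta)$. It is \emph{nondegenerate} if this class is nondegenerate.

\begin{defn}
A filtration has \emph{Brunovsk\'y type} if every $Q_j$ is involutive. It has \emph{contact type} if $Q_{-2}=B$, the $Q_j$ with $j\ge0$ are involutive, and one of the following holds.
\begin{enumerate}
\item $(Q_0,Q_{-1})$ is a Pfaff pair.
\item There is a nondegenerate complex Pfaff pair $(Q,\Theta)$ with $Q\cap\overline Q=B$, $Q_0=Q+\overline Q$ and $Q_{-1}=\Theta+\overline\Theta$.
\end{enumerate}
It is \emph{invariant} if all the subspaces named here are invariant.
\end{defn}

\begin{prop}\label{free}
If $B'$ has a filtration of Brunovsk\'y or contact type over $B$, then $B'$ is free over $B$.
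\end{prop}

\begin{proof}
For each $j$ choose a basis of $Q_j$ modulo $Q_{j-1}+DQ_{j-1}$. By \eqref{derived}, the maps $D:Q_j/Q_{j-1}\to Q_{j+1}/Q_j$ are injective. So the chosen forms are a $\KK[D]$-basis of the finitely generated module $B'/B$. Whenever $Q_j$ is involutive they can be chosen exact, by Lemma \ref{frobenius}. This settles the Brunovsk\'y case.

In the contact case let $E$ be the span of $B$ and the forms chosen for $j=-1,0$. These forms may be replaced by any basis of $E/B$, so it suffices to make $E$ involutive. Let $(Q,\Theta)$ be the real or complex Pfaff pair. Complete $\theta,D\theta$ to a basis of $Q/B$ by exact forms $dw_l$, and put $E'=\Theta+\spn{dw_l}$. Since $E'$ has codimension one in $Q$, we have $\Lambda^2Q\subset E'\wedge\Omega$. Hence $E'$ is involutive. Take $E=E'$ in the real case and $E=E'+\overline{E'}$ in the complex case.
\end{proof}

\begin{prop}\label{descend}
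Let $(Q_j)$ be a filtration of Brunovsk\'y or contact type over $B$, invariant under a symmetry algebra $\fk$ with annihilator $A$. Suppose that $A\cap B$ is a subsystem. Then $(A\cap Q_j)$ is a filtration of one of these two types over $A\cap B$.
\end{prop}

\begin{proof}
Property \eqref{derived} is inherited because $A$ is $D$-stable. Write $E^\top$ for the annihilator of $E$ in the algebraic dual of $\Omega$, so that $(A\cap E)^\top=A^\top+E^\top$. Let $E$ be invariant and $\omega\in A\cap E$. Then $\iota_Xd\omega=\CL_X\omega\in A\cap E$ for $X\in\fk$. On each $J_k$, an element of $A^\top$ agrees with a linear combination of such $X$. Therefore
\begin{equation}\label{contract}
\iota_\xi\, d\omega\in A\cap E\qquad(\xi\in A^\top).
\end{equation}
If $E$ is involutive, then $d\omega$ also vanishes on $E^\top\times E^\top$. So $A\cap E$ is involutive. Similarly, if $E\subset E'$ and $d\omega$ vanishes on $E'^\top\times E^\top$, then it vanishes on $(A\cap E')^\top\times(A\cap E)^\top$. This vanishing is the condition imposed on $d\theta$ in a Pfaff pair.

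These remarks settle the Brunovsk\'y case. They also settle the contact case when $(A\cap Q_{-1})/(A\cap B)$ has dimension zero or one. If it has dimension two, the pair $(Q,\Theta)$ is complex and we may take $\theta\in A$. For $\xi\in(A+B)^\top$, formula \eqref{contract} gives $\iota_\xi d\theta\in\Theta$, and nondegeneracy gives $\xi\in Q^\top$. Thus $Q\subset A+B$, and $(A\cap Q,A\cap\Theta)$ is the required complex pair.
\end{proof}

\section{Derivations of Primitive Lie Algebras}\label{primitive}

In this section the ground field, $\KK$ or $\FF$, is discrete. A \emph{linearly compact} space is a topological product of copies of the field. A star denotes the continuous dual. Sums of two closed subspaces, and their images under continuous linear maps, are closed. A closed subspace is open exactly when it has finite codimension. The \emph{core} of a closed subalgebra is the largest ideal that it contains, and is closed.

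By a \emph{derivation} of a linearly compact Lie algebra we mean a continuous additive map $\delta$ that obeys the Leibniz rule for brackets and satisfies $\delta(ca)=\partial(c)a+c\,\delta a$, where $\partial$ is some derivation of the field. It acts on the dual by
\[
\spn{\delta\mu,a}=\partial\spn{\mu,a}-\spn{\mu,\delta a}.
\]
Call a closed ideal \emph{perfect} if it is the closure of its derived algebra. Every derivation preserves every perfect closed ideal.

\begin{lem}\label{ideals}
Let $N$ be a closed ideal of a linearly compact Lie algebra $\fl$, and let $\delta$ be a derivation. Put
\[
N_k=\{a: a,\delta a,\dots,\delta^ka\in N\},\qquad I_k=(\delta^kN_{k-1}+N)/N\quad(k\ge1).
\]
These are closed ideals of $\fl$ and $\fl/N$ respectively, and $[I_j,I_k]\subset I_{j+k}$. If $\mu\in N^\perp$, then $\delta^j\mu$ vanishes on $N_{k-1}$ for $j<k$, while $\delta^k\mu$ vanishes there only if $\mu$ vanishes on $I_k$.
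\end{lem}

\begin{proof}
By the Leibniz rule, $\delta^k:N_{k-1}\to\fl/N$ is a continuous linear map of $\fl$-modules. Its kernel is $N_k$ and its image is $I_k$. For $a\in N_{j-1}$ and $b\in N_{k-1}$, the same rule gives $[a,b]\in N_{j+k-1}$ and
\[
\delta^{j+k}[a,b]\equiv\binom{j+k}{j}[\delta^ja,\delta^kb]\pmod N.
\]
Finally, $\spn{\delta^j\mu,a}=(-1)^j\spn{\mu,\delta^ja}$ for $a\in N_{k-1}$ and $j\le k$.
\end{proof}

Let $\mathsf W_\ell$ $(\ell\ge1)$, $\mathsf S_\ell$ $(\ell\ge3)$, $\mathsf H_\ell$ ($\ell\ge2$ even) and $\mathsf K_\ell$ ($\ell\ge3$ odd) be the simple Lie algebras of all, divergence free, Hamiltonian and contact formal vector fields in $\ell$ variables. The letter $S$ denotes any one of them, and $S_0$ is its subalgebra of fields vanishing at the origin. The following algebraic facts are known over $\mathbb C$, and so hold over $\FF$ by \eqref{isC}. See \cite{Ca09,Gu68,Gu70}, or the statements in the Introduction, Section 1 and Proposition 1.8 of \cite{CK}.

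\begin{thm}[Cartan, Guillemin]\label{cartan}
Let $P$ be a linearly compact Lie algebra over $\FF$, with a proper open subalgebra $P_0$ whose core is zero.
\begin{enumerate}
\item The closed ideals of $P$ satisfy the descending chain condition.
\item Suppose that $P$ is infinite-dimensional and $P_0$ is maximal. Then $P$ is some $S$, or the extension of $S=\mathsf S_\ell$ or $\mathsf H_\ell$ by the Euler field. Every nonzero closed ideal contains $S$. The subalgebra $P_0$ consists of the fields vanishing at the origin, and is the only maximal open subalgebra with zero core.
\item Every continuous linear derivation of $S$ is $\ad v$, where $v$ lies in $S$ or in the extension just described.
\end{enumerate}
\end{thm}

Let $\wt S$ be the Poisson algebra of formal power series in type $\mathsf H$, and let $\wt S=S$ otherwise. We regard elements of $\wt S$ as vector fields in types $\mathsf W,\mathsf S$, and as generating functions in types $\mathsf H,\mathsf K$. Let $O_j\subset\wt S^*$ consist of the functionals depending only on the $j$-jet at the origin, with $O_j=0$ for $j<0$. This defines the \emph{order} of a functional. Let $T\subset\wt S^*$ be the annihilator of the preimage of $S_0$. Then
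\begin{equation}\label{T}
\begin{cases}
T=O_0&\text{in types }\mathsf W,\mathsf S,\\
O_1=O_0\oplus T&\text{in type }\mathsf H,\\
O_0\subset T\subset O_1,\quad\dim O_1/T=1&\text{in type }\mathsf K.
\end{cases}
\end{equation}
In the last two types $\dim O_0=1$.

\begin{lem}\label{order}
Every derivation $\delta$ of $S$ lifts to $\wt S$. Either it preserves $S_0$ and every $O_j$, or it raises the order of every nonzero element of $\wt S^*$ by exactly one.
\end{lem}

\begin{proof}
Let $\delta_0$ apply $\partial$ to the coefficients of a power series. By Theorem \ref{cartan}, $\delta=\delta_0+\ad v$. In each type $\ad v$ acts on $\wt S$ as differentiation along $v$ plus an operator of order zero. In type $\mathsf H$, the Euler field lifts to itself minus $2$. If $v(0)=0$, the first alternative holds.

Otherwise, $\delta$ acts on lowest order terms as the derivative along the constant vector $v(0)$. This maps the homogeneous elements of degree $j+1$ onto those of degree $j$, for every $j\ge0$. In type $\mathsf S$, one sees this by writing a divergence free field as an exact $(\ell-1)$-form; in the other types it is clear. Dually, $O_j/O_{j-1}\to O_{j+1}/O_j$ is injective.
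\end{proof}

\begin{lem}\label{rigid}
Let $\fm$ be a maximal open subalgebra of a linearly compact Lie algebra $P$ over $\FF$, with core $R$ of infinite codimension. A derivation $\delta$ that preserves an open subspace of $\fm$ preserves $\fm$.
\end{lem}

\begin{proof}
Take $0\ne\mu\in\fm^\perp$. By hypothesis, the $\delta^k\mu$ span a finite-dimensional space. Theorem \ref{cartan} applies to $P/R$, and $\mu$ does not vanish on its ideal $S$. Apply Lemma \ref{ideals} to $R$. If $I_1\ne0$, then $I_1\supset S$. As $S$ is perfect, every $I_k$ then contains $S$, and the $\delta^k\mu$ are independent. So $I_1=0$, and $\delta$ acts on $P/R$ and on $S$. It cannot raise order, so by Lemma \ref{order} it preserves $S_0$. It therefore preserves the normalizer of $S_0$, which is $\fm/R$.
\end{proof}

The next fact is known (compare \cite{BDK}). We include a proof in the form needed.

\begin{lem}\label{central}
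Let $\Sigma$ be a direct sum of finitely many algebras $S$ over $\FF$, and let $\wt\Sigma$ be the sum of the corresponding $\wt S$. Let $\fs$ be a perfect linearly compact central extension of $\Sigma$ with finite-dimensional kernel. Then there is a continuous surjective homomorphism $\pi:\wt\Sigma\to\fs$ over $\Sigma$. It intertwines each derivation of $\fs$ with the lift of the induced derivation of $\Sigma$.
\end{lem}

\begin{proof}
Let $c$ be a continuous scalar $2$-cocycle, so that
\begin{equation}\label{cocycle}
c([a,b],z)=c(a,[b,z])-c(b,[a,z]).
\end{equation}
Distinct summands are orthogonal, since each is perfect. Give one summand its standard grading $S=\prod S_{[j]}$. The reductive algebra $S_{[0]}$ acts semisimply on continuous cochains and trivially on cohomology. We may therefore assume that $c$ is $S_{[0]}$-invariant.

In types $\mathsf W,\mathsf K$ the grading element lies in $S_{[0]}$, so $c$ pairs only opposite degrees. The invariant pairings of $S_{[-1]}$ with $S_{[1]}$ form a line, spanned by the coboundary of the trace. We may thus assume that this component is zero. The component in degrees $(0,0)$ vanishes because $S_{[0]}$ has one-dimensional centre. The component in degrees $(-2,2)$ vanishes by \eqref{cocycle}.

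In types $\mathsf S,\mathsf H$ the $S_{[j]}$ are irreducible, and no two distinct ones are dual to each other. So $c$ pairs only equal degrees. For $j\ge0$ we have $S_{[j]}=[S_{[-1]},S_{[j+1]}]$, and \eqref{cocycle} kills the component $(j,j)$. What remains is an invariant skew form on $S_{[-1]}$. It is zero in type $\mathsf S$, and a multiple of the cocycle defining $\wt S$ in type $\mathsf H$.

Thus the extension splits over $\wt\Sigma$, which gives $\pi$. The image of $\pi$ is closed and contains $[\fs,\fs]$, so $\pi$ is onto. The failure of $\pi$ to intertwine a derivation takes central values. It therefore vanishes on brackets, hence on the perfect algebra $\wt\Sigma$.
\end{proof}

\section{The Structure of Invariant Subsystems}\label{tower}

Throughout this section $\fg$ is any symmetry algebra and $\CU$ is any maximal filter. We write $\Omega_0$ for the annihilator of $\fg$.

\subsection{The formal symmetry algebra}
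Taylor expansion in the coordinates of $M$ turns $X\in\fg$ into a formal vector field with coefficients $\partial^\alpha X^i/\alpha!\in\KK$, and it preserves brackets. Let $L$ be the closed $\KK$-span of these formal fields. It is a linearly compact Lie algebra over $\KK$. Its dual $L^*$ is the space of maps $\fg\to\KK$ given by linear differential operators with coefficients in $\KK$.

For $Y\in\fg$ and $\mu\in L^*$ put
\[
(D\mu)(X)=D(\mu(X)),\qquad(\delta_Y\mu)(X)=Y(\mu(X))-\mu([Y,X]).
\]
The corresponding continuous operators on $L$ satisfy
\[
D(cX)=(Dc)X,\qquad\delta_Y(cX)=(Yc)X+c[Y,X]\qquad(c\in\KK,\ X\in\fg).
\]
So they are derivations, and $D$ commutes with each $\delta_Y$.

Evaluating forms on prolonged symmetries embeds $\Omega/\Omega_0$ in $L^*$. The embedding carries $D$ to $D$ and $\CL_Y$ to $\delta_Y$. Dually, every linear functional on $\Omega/\Omega_0$ comes from $L$. For $E\supset\Omega_0$ let $E^\perp\subset L$ be its annihilator. Then $E$ is invariant exactly when $E^\perp$ is stable under all $\delta_Y$.

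\begin{lem}\label{bracket}
Let $E\supset\Omega_0$ be an invariant subspace, real or complex. Then
\[
d\omega(a,b)=\omega([a,b])\qquad(\omega\in E,\quad a,b\in E^\perp).
\]
In particular, $E$ is involutive if and only if $E^\perp$ is a subalgebra.
\end{lem}

\begin{proof}
Let $\omega\in E\cap J_k$, and let $\omega_j$ be a basis of $E\cap J_k$. Then $\CL_X\omega=\sum\mu_j(X)\omega_j$ with $\mu_j\in L^*$. For $X,Y\in\fg$,
\[
d\omega(X,Y)=\omega([X,Y])+(\CL_X\omega)(Y)-(\CL_Y\omega)(X).
\]
By linearity and continuity, $d\omega(a,b)=\omega([a,b])+\sum(\mu_j\wedge\omega_j)(a,b)$ on $L$. The sum vanishes on $E^\perp$.
\end{proof}

\subsection{The structure theorem}

\begin{thm}\label{structure}
Let $B\ne\Omega$ be a closed invariant subsystem containing $\Omega_0$. Then some closed invariant subsystem $B'\supsetneq B$ has an invariant filtration of Brunovsk\'y or contact type over $B$.
\end{thm}

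\begin{proof}
\emph{Step 1: the filtration.} Choose $F\supsetneq B$ minimal among the invariant involutive subspaces finite over $B$. Such subspaces exist, for instance $B+J_0$. Put
\[
F_j=F+DF+\dots+D^jF,\qquad F_\infty=\bigcup F_j,
\]
and $F_j=B$ for $j<0$. All these spaces are spanned by exact forms. Let $B'$ be the closure of $F_\infty$. It is invariant, because the $\CL_Y$ commute with $D$.

By Lemma \ref{closure}, $B'=F_\infty+\spn{dz_1,\dots,dz_s}$. Let $C$ be spanned by $B$ and all forms $d(Y_1\cdots Y_lz_i)$ with $Y_j\in\fg$ and $l\ge0$. These forms lie in a fixed $J_k$. Hence $C\subset B'$ is invariant, involutive and finite over $B$.

The maps $D:F_j/F_{j-1}\to F_{j+1}/F_j$ are onto for $j\ge0$, so they are eventually bijective. Choose $j_0$ beyond that point, with $C\cap F_\infty\subset F_{j_0}$ and $DC\subset C+F_{j_0}$. Put $Q_j=C+F_j$ for $j\ge j_0$, and define the remaining $Q_j$ by \eqref{derived}. They descend to $B$ because $B$ is closed. This is an invariant filtration of $B'$ over $B$, and we shall show that it has one of the two types.

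Put $\fl=B^\perp$ and $\fh=B'^\perp$. These are subalgebras, stable under $D$ and the $\delta_Y$. We regard $\Omega/B$ as a subspace of $\fl^*$, and often omit ``modulo $B$''. The dual form of \eqref{derived} is
\begin{equation}\label{dual}
Q_{j-1}^\perp=Q_j^\perp+DQ_j^\perp.
\end{equation}
Let $N$ be the core of $F^\perp$ in $\fl$. It is stable under $\delta_Y$, because $N+\delta_YN$ is an ideal contained in $F^\perp$. Put $P=\fl/N$ and $P_0=F^\perp/N$. By Lemma \ref{bracket} and the minimality of $F$,
\begin{equation}\label{minimal}
\text{the only subalgebras of $P$ containing $P_0$ and stable under all $\delta_Y$ are $P_0$ and $P$.}
\end{equation}
Form the ideals $N_k$ and $I_k$ of Lemma \ref{ideals} with $\delta=D$. They too are stable under the $\delta_Y$.

\smallskip
\emph{Step 2: an ideal.} For $k\ge j_0$ put
\[
U_k=N_k\cap Q_k^\perp=N_k\cap C^\perp.
\]
We claim that $U_k$ is an ideal of $\fl$ for large $k$. Note that $U_{k+1}=U_k\cap N_{k+1}$ and $DU_{k+1}\subset U_k$. Let $Z_k$ be the normalizer of $U_k$ in $\fl$. Then $Z_k\subset Z_{k+1}$ and $Z_{j_0}\supset Q_{j_0}^\perp$. For $a\in Z_k$ and $b\in U_{k+1}$,
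\[
[Da,b]=D[a,b]-[a,Db]\in U_k\cap N_{k+1}.
\]
Thus $DZ_k\subset Z_{k+1}$. By \eqref{dual}, $Z_{j_0+i}\supset Q_{j_0-i}^\perp$, which is $\fl$ for large $i$. This proves the claim.

\smallskip
\emph{Step 3: the case in which every $I_k$ is nonzero.} By \eqref{minimal}, $I_k+P_0=P$. So no nonzero element of $F/B$ vanishes on $I_k$. By Lemma \ref{ideals}, an element of $F_l\setminus F_{l-1}$ does not vanish on $N_{l-1}$. Hence
\[
F_\infty\cap N_k^\perp=F_k.
\]
The images of $B'\cap N_k^\perp$ in the finite-dimensional space $B'/F_\infty$ stabilize, say at $k_1$. For large $k$ it follows that $B'\cap N_k^\perp=(B'\cap N_{k_1}^\perp)+F_k\subset Q_k$. Since $U_k^\perp=N_k^\perp+C$, we obtain $B'\cap U_k^\perp=Q_k$, or equivalently
\[
Q_k^\perp=\fh+U_k.
\]
If $U$ is an ideal, then so is $U+DU$. By Step 2 and \eqref{dual}, every $Q_j^\perp$ is therefore the sum of $\fh$ and an ideal. Such a sum is a subalgebra. By Lemma \ref{bracket}, the filtration has Brunovsk\'y type.

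\smallskip
\emph{Step 4: the algebra $P$ in the remaining case.} From now on, assume that some $I_k$ is zero. Then $N_k$ is $D$-stable, so $F_\infty$ vanishes on it. If $P$ were finite-dimensional, $N_k$ would have finite codimension, and $F_\infty/B$ would be nonzero torsion. Hence $P$ is infinite-dimensional.

By Theorem \ref{cartan}(1), applied after extending scalars, $P$ has a smallest closed ideal $P'$ of finite codimension. The ideal $\{a\in P':\delta_Ya\in P'\}$ also has finite codimension, so $P'$ is stable under the $\delta_Y$. By \eqref{minimal}, $P'+P_0=P$.

Extend scalars to $\FF$. Choose a maximal subalgebra $\fm\supset P_0$, with core $R$. The real ideal $R\cap\overline R$ does not contain $P'$, so $R$ has infinite codimension. By Lemma \ref{rigid}, $\fm$ is stable under the $\delta_Y$. Now \eqref{minimal} gives $\fm\cap\overline\fm=P_0$, and therefore $R\cap\overline R=0$. Theorem \ref{cartan}(2) leaves two possibilities.
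\begin{itemize}
\item If $R=0$, then $\fm=\overline\fm=P_0$. Let $\Sigma=S$ be the simple ideal of $P$.
\item If $R\ne0$, then $\overline R$ embeds as a nonzero closed ideal of $P/R$. Its closed derived algebra $S^+$ maps isomorphically onto the simple ideal of $P/R$. Let $S^-\subset R$ be its conjugate, with the conjugate coordinates, and put $\Sigma=S^+\oplus S^-$.
\end{itemize}
In both cases $\Sigma$ is a closed ideal of finite codimension in $P$. The space $F/B=\fm^\perp+\overline\fm^\perp$ restricts isomorphically to the sum of the spaces $T$ of the summands. We now write $T$ and $O_j$ for such sums.

The ideal $I_1$ is nilpotent, by Lemma \ref{ideals} and the vanishing of $I_k$. Its images in $P/R$ and $P/\overline R$ must therefore vanish. So $I_1=0$, that is, $DN\subset N$.

\smallskip
\emph{Step 5: a model for $B'/B$.} We now have $N_k=N$ for all $k$. Thus $U_k=N\cap C^\perp$ is independent of $k$ and equals $U:=N\cap\fh$. By Step 2, $U$ is an ideal, and $N/U$ is finite-dimensional.

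Inside $\fl/U$, consider the elements that lie over $\Sigma$ and centralize $N/U$. They form a closed ideal of finite codimension, which maps onto $\Sigma$ with central kernel. Its closed derived algebra $\fs$ is a perfect central extension of $\Sigma$. It is also an ideal of finite codimension in $\fl/U$, and so is preserved by every derivation.

The elements of $B'/B$ that vanish on $\fs$ form a finite-dimensional $D$-stable space. Since $B$ is closed, this space is zero. Hence
\begin{equation}\label{transitive}
\fl/U=\fs+\fh/U,
\end{equation}
and Lemma \ref{central} gives an embedding $B'/B\subset\wt\Sigma^*$ under which $F/B=T$. The embedding commutes with $D$, with the $\delta_Y$, and with $\ad a$ for $a\in\fh$.

Apply Lemma \ref{order} to each summand. The derivations $\delta_Y$ and $\ad a$ preserve $T$, so they preserve the spaces $T$ and $O_j$ of each summand. On the other hand, $D$ preserves no nonzero subspace of $T$, because $B$ is closed. So $D$ raises order by exactly one on $\wt\Sigma^*$.

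\smallskip
\emph{Step 6: identifying the filtration.} Put $e=0$ and $G=T$ in types $\mathsf W,\mathsf S$. Put $e=1$ and $G=T+O_0+DO_0$ in types $\mathsf H,\mathsf K$. In all cases
\[
O_{e-1}+DO_{e-1}\subset G\subset O_e.
\]
Write $G_j=G+\dots+D^jG$ and $G_\infty=\bigcup G_j$. Since $D$ raises order, $G_\infty$ has rank $\dim G/O_{e-1}$ over $\FF[D]$, and
\begin{equation}\label{Gj}
G_\infty\cap O_{e+j}=G_j\qquad(j\ge0).
\end{equation}

The quotient $\wt\Sigma^*/G_\infty$ is torsion free. To see this, let $\mu\notin G_\infty$ have the least order $j$ in its coset, so that $j\ge e$. Suppose $D\mu\in G_\infty+O_j$. Then \eqref{Gj} gives $\nu\in G_{j-e}$ with $D(\mu-\nu)\in O_j$. This forces $\mu-\nu\in O_{j-1}$, a contradiction. So $D$ raises the least order of every nonzero coset, which excludes torsion. We conclude that
\[
B'/B\subset G_\infty.
\]

Suppose that the type is $\mathsf W$ or $\mathsf S$, or that it is $\mathsf K$ and $DO_0\not\subset T$. (If there are two summands, they behave alike, since $D$ is real.) By \eqref{T}, $G\subset T+DT$ and $G_\infty$ has rank $\dim T$. So $B'/B$ is freely generated by a basis of $T$. Then $Q_j=F_j$ for all $j$, and the filtration has Brunovsk\'y type.

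In the other cases $G=T+O_0$ and $G_j=O_0+F_j$ for $j\ge0$. Put $\Theta_0=(B'/B)\cap O_0$, a space of dimension at most two. By \eqref{Gj},
\[
(B'/B)\cap O_{j+1}=\Theta_0+F_j\qquad(j\ge-1).
\]
The spaces on the left satisfy \eqref{derived} and equal $Q_j$ for large $j$, so they equal $Q_j$ for all $j$. Thus, modulo $B$,
\[
Q_{-2}=0,\qquad Q_{-1}=\Theta_0,\qquad Q_j=\Theta_0+F_j\quad(j\ge0).
\]
If $\Theta_0=0$, the type is again Brunovsk\'y. If $\dim\Theta_0=1$, let $(Q,\Theta)=(Q_0,Q_{-1})$. If $\dim\Theta_0=2$, let $(Q,\Theta)$ be the components of $(Q_0,Q_{-1})$ belonging to the summand $S^+$. In both cases $D\Theta\subset Q$. By Step 5, $Q$ and $\Theta$ are invariant, and $\fh$ normalizes $Q^\perp$ and $\Theta^\perp$.

Let $\mathfrak q\subset\mathfrak t$ be the annihilators of $Q$ and $\Theta$ in $\wt\Sigma$. When $\dim\Theta_0=2$, both contain $\wt S^-$, which we may disregard. In type $\mathsf K$, $\mathfrak q$ consists of the fields vanishing at the origin, and $\mathfrak t$ of those tangent there to the contact hyperplane. In type $\mathsf H$, $\mathfrak t$ is defined by one linear condition on the values of the Hamiltonians at the origin, and $\mathfrak q$ by requiring their first derivatives to vanish there as well. In either type,
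\[
[\mathfrak q,\mathfrak q]\subset\mathfrak q,\qquad[\mathfrak q,\mathfrak t]\subset\mathfrak t.
\]
By \eqref{transitive}, $Q^\perp$ and $\Theta^\perp$ are obtained by adding $\fh$ to the images of $\mathfrak q$ and $\mathfrak t$. They therefore satisfy the same two relations. By Lemma \ref{bracket}, $(Q,\Theta)$ is a Pfaff pair. When $\dim\Theta_0=2$, the same lemma identifies $d\theta$ with a nonzero multiple of the standard symplectic form on $\mathfrak t/\mathfrak q$, so the pair is nondegenerate. Finally, $Q_j=Q+\overline Q+F_j$ is involutive for $j\ge0$. The filtration has contact type.
\end{proof}

\begin{cor}\label{chain}
Let $B_0$ be the closure of $\Omega_0$. There is a chain $B_0\subset B_1\subset\dots\subset B_s=\Omega$ of closed invariant subsystems in which each step has an invariant filtration of Brunovsk\'y or contact type. In particular, $\Omega$ is free over $B_0$.
\end{cor}

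\begin{proof}
Apply Theorem \ref{structure} repeatedly. The process stops because $\Omega$ is a Noetherian module. Then apply Proposition \ref{free} to each step.
\end{proof}

\section{Flatness from Symmetry}\label{results}

\subsection{Homogeneous systems and their quotients}

\begin{thm}\label{main}
A bracket generating homogeneous control system is generically flat. Its quotient by any regular symmetry algebra $\fk$ is flat near the image of every point of a dense open subset of $M_\infty$.
\end{thm}

\begin{proof}
Let $\fg$ be the sheaf of all control symmetries, and let $\CU$ be adapted to both $\fg$ and $\fk$ at a point $p$. Such points are dense. Homogeneity gives $\Omega_0=\spn{dt}$, which is closed by Lemma \ref{closure}. By Corollary \ref{chain}, $\Omega$ is free over $\spn{dt}$.

Let $A$ be the annihilator of $\fk$. The filtrations in Corollary \ref{chain} are invariant under $\fk\subset\fg$. By induction, Propositions \ref{free} and \ref{descend} show that each $A\cap B_{i+1}$ is a subsystem, free over $A\cap B_i$. So $A$ is also free over $\spn{dt}$. By Lemma \ref{transfer}, both flatness assertions hold on an open set with $p$ in its closure.
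\end{proof}

\begin{cor}[Characterization of flatness]
A control system is generically flat if and only if, near each point of a dense open set, it is dynamically equivalent to a bracket generating homogeneous system.
\end{cor}

\begin{proof}
Sufficiency is Theorem \ref{main}. For necessity, the system $\dot y=u$ is homogeneous, since any function of time may be added to $y$.
\end{proof}

Corollary \ref{chain} holds for every maximal filter, including filters that run through infinitely many components of $M$. This yields a criterion of finite order.

\begin{thm}\label{finite}
For every $n$ there is an integer $k(n)$ with the following property. If a bracket generating control system with $n$ states has a $k(n)$-transitive symmetry algebra, of finite or infinite dimension, then it is generically flat, with flat outputs defined on open subsets of $M_{k(n)}$.
\end{thm}

\begin{proof}
Suppose not. For each $\nu$ there is then a bracket generating, $\nu$-transitive system $\CV_\nu$ with $n$ states, and a nonempty cylinder $W_\nu$ near no point of which $\CV_\nu$ has flat outputs of order at most $\nu$. Since $m\le n$, we may pass to a subsequence on which $m$ is constant.

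Shrink each $W_\nu$ and the domain of $\CV_\nu$ so that the domain is bounded and the following holds: for each $k\le\nu$, some symmetries defined on the whole domain frame $\ker dt$ on the projection $W_{\nu,k}$ of $W_\nu$ to order $k$. Translate the domains in $x$ to make them disjoint. Their union is a single bracket generating control system. Let $\fg$ be its sheaf of control symmetries.

Choose a maximal filter $\CU$ containing the cylinders over $\bigcup_{\nu\ge k}W_{\nu,k}$ for all $k$. This is possible because these cylinders are nonempty and decreasing. For fixed $k$, the frames on the components with $\nu\ge k$ combine into sections of $\fg$. Hence $\Omega_0\cap J_k=\spn{dt}$ for every $k$. By Lemma \ref{closure} and Corollary \ref{chain}, $\Omega$ is free over $\spn{dt}$.

By Lemma \ref{transfer}, there are an integer $k$ and a cylinder $V\in\CU$ over an open subset of $M_k$, with flat outputs of order at most $k$ near each point of $V$. The set $V$ meets the cylinder over $W_{\nu,k}$ for some $\nu\ge k$. Since $V$ has order $k$, it meets $W_\nu$. This contradicts the choice of $W_\nu$.
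\end{proof}

\begin{rem}\label{autonomous}
If $f$ is independent of $t$, the flat outputs of $\CV$ in Theorems \ref{main} and \ref{finite} can be taken independent of $t$, after increasing $k(n)$ if necessary. Indeed, $\partial_t$ commutes with $D$ and normalizes the sheaf of all control symmetries. So Section \ref{tower} applies unchanged with $\partial_t$ included among the fields $Y$. If $E\ni dt$ is involutive and $\partial_t$-invariant, then $\{\omega\in E:\omega(\partial_t)=0\}$ is involutive, because $\iota_{\partial_t}d\omega=\CL_{\partial_t}\omega$ on it. Applying Lemma \ref{frobenius} to these subspaces makes every function chosen in Proposition \ref{free} independent of $t$.
\end{rem}

\subsection{Arbitrary symmetry algebras}

\begin{thm}[Normal form]\label{normal}
Let $\CV$ be bracket generating, and let $\fg$ be a regular symmetry algebra of functional rank $r$. Near each point of a dense open subset of $M_\infty$, $\CV$ is dynamically equivalent to
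\begin{equation}\label{form}
\dot q=h(t,q,v),\qquad\dot g=\lambda(t,q,g),\qquad y_1,\dots,y_r\ \text{arbitrary}.
\end{equation}
The first equation is $\CV/\fg$ and has $m-r$ inputs. On the variables $(t,q,g)$, the algebra $\fg$ acts through a finite-dimensional Lie algebra $\bar\fg$, which is simply transitive on the variables $g$.
\end{thm}

\begin{proof}
Take an adapted filter and write $B_0=\Omega_0\oplus\spn{dg_1,\dots,dg_d}$. Choose the chart $(q,v)$ of Section \ref{quotients} with $k$ so large that $dDg\in\spn{dt,dq,dg}$. By Corollary \ref{chain}, $\Omega$ is free over $B_0$. The number of generators is the rank of $\Omega/\Omega_0$, which is $r$. Lemma \ref{transfer} gives \eqref{form}.

For any local section $X$ of $\fg$, the vector $\eta=Xg$ satisfies $D\eta=\lambda_g\eta$. Considering the highest derivative of $v$ or $y$ in $\eta$ shows that $\eta$ depends only on $(t,q,g)$. The $dg_j$ are independent modulo $\Omega_0$, so there are sections $X_1,\dots,X_d$ with $\det(X_ig_j)\ne0$ on a member of the filter. Write $Xg=\sum c_iX_ig$. Then $Dc_i=0$, so the $c_i$ are first integrals of $\CV$ and are locally constant. Thus the fields $(X_ig)\partial_g$ span $\bar\fg$.
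\end{proof}

We recall a classical argument \cite{Ca14,Sl}, allowing any number of arbitrary functions.

\begin{lem}\label{single}
Let $\dot w=\phi(t,w,v)$ have one input and at least one state. Suppose that it is satisfied identically by functions $w,v$ of $t$ and of the jets of some arbitrary functions, with $dt,dw,dv$ independent. Then, near generic points of the image, the direction of $\phi_v$ is independent of $v$ and the system is static feedback linearizable.
\end{lem}

\begin{proof}
Choose an arbitrary function on which $w$ depends, and let $\zeta$ be its highest derivative occurring in $w$. Differentiating the system with respect to $\dot\zeta$ gives $w_\zeta=\phi_v\,v_{\dot\zeta}$. The left side is nonzero and independent of $\dot\zeta$. Varying $\dot\zeta$ therefore moves $v$ while fixing $t$, $w$ and the direction of $\phi_v$. Choose coordinates $w=(w',s)$ in which this direction is $\partial_s$. Then $\dot w'=\phi'(t,w',s)$ is a system of the same kind with input $s$. Induction on the number of states completes the proof.
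\end{proof}

\begin{cor}
If $r=m-1$ in Theorem \ref{normal}, then \eqref{form} is generically flat if and only if its single-input subsystem in $(q,g)$ is static feedback linearizable on a dense open set.
\end{cor}

\begin{proof}
Necessity follows from Lemma \ref{single}, and sufficiency is immediate.
\end{proof}

\subsection{The Lie algebras that force flatness}
In the next theorem, actions need not be faithful.

\begin{thm}\label{which}
For a real Lie algebra $\mathfrak a$, the following are equivalent.
\begin{enumerate}
\item Every finite-dimensional quotient of $\mathfrak a$ has dimension at most one.
\item Every bracket generating control system with a regular, state transitive action of $\mathfrak a$ by control symmetries is generically flat.
\end{enumerate}
\end{thm}

\begin{proof}
Assume (1), and work on a connected open set where \eqref{form} holds. The algebra $\bar\fg$ is a quotient of $\mathfrak a$, so $d\le1$. Let $\fk$ be the kernel of $\mathfrak a\to\bar\fg$. Choose a filter adapted at a point of this open set where the action is state transitive.

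The annihilator $A$ of $\fk$ contains $\Omega_0+\spn{dg}$, and it equals this space because $\fk$ has codimension $d$. By \eqref{form}, $\Omega$ is free over $A$. State transitivity gives $\Omega_0\cap J_{-1}=\spn{dt}$, so $\dim A_{-1}\le2$. Since $\spn{dt}$ is closed, it follows that
\[
\{\omega\in A_{-1}:D\omega\in A_{-1}\}=\spn{dt}.
\]
Put $A_k=\spn{dt}$ for $k\le-2$. By \eqref{Ak}, the $A_k$ form a filtration of Brunovsk\'y type. So $A$, and hence $\Omega$, is free over $\spn{dt}$. Lemma \ref{transfer} gives (2).

Conversely, suppose that $\mathfrak a$ has a quotient of finite dimension $d\ge2$. Let $e_1,\dots,e_d$ be a left invariant frame on a Lie group with that Lie algebra. In a coordinate chart, consider
\[
\dot g=u\,e_1(g)+u^2e_2(g)+\dots+u^de_d(g).
\]
This system is bracket generating, and left translations give a regular, state transitive action of $\mathfrak a$. The direction of the $u$-derivative of the right side varies with $u$. By Lemma \ref{single}, the system is nowhere flat.
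\end{proof}

Every infinite-dimensional simple Lie algebra satisfies (1). Examples are the algebras of all polynomial vector fields on $\RR^\ell$, and of the polynomial divergence free ($\ell\ge2$), Hamiltonian or contact ones.

\section{Examples}\label{examples}

\begin{exmp}[Finite-dimensional groups]
The system
\[
\dot x=u_1,\qquad\dot y=u_2,\qquad\dot z=s+xu_2,\qquad\dot s=u_3
\]
is not static feedback linearizable, since its input distribution is not involutive. For any functions $a,b,c$ of time it has control symmetries with state components
\[
X_a=a\partial_x+ay\,\partial_z+\dot ay\,\partial_s,\qquad
Y_b=b\partial_y-\dot bx\,\partial_s,\qquad
Z_c=c\partial_z+\dot c\,\partial_s.
\]
The only nonzero brackets are $[X_a,Y_b]=-Z_{ab}$. Polynomials with $\deg a,\deg b\le k+1$ and $\deg c\le2k+2$ give a finite-dimensional nilpotent algebra that is $k$-transitive. So the hypothesis of Theorem \ref{finite} can be met by a Lie group acting on a system that is not static feedback linearizable. The functions $x,y,z$ are flat outputs.
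\end{exmp}

\begin{exmp}[Contact steps]
The system $\dot q=u_1$, $\dot p=u_2$, $\dot z=pu_1$ admits the Poisson algebra of fields
\[
-H_p\partial_q+H_q\partial_p+(H-pH_p)\partial_z,\qquad H=H(q,p).
\]
This action is $k$-transitive for every $k$. In the proof of Theorem \ref{structure} one may take $F=\spn{dt,dq,dp}$. Then $F_\infty$ is free over $\spn{dt}$ but is not closed, because $z$ is recovered from $q,p$ only by integration. The closure is $\Omega$, and $\Theta_0$ is spanned by $dz-p\,dq$. Proposition \ref{free} replaces $q,p$ by the flat outputs $q,z$. If $q,p$ are complex and $H$ is holomorphic, the equations $\dot z=\operatorname{Re}(p\dot q)$ and $\dot z=p\dot q$ realize the cases with two summands and $\dim\Theta_0=1,2$.
\end{exmp}

\begin{exmp}[A lower bound]\label{hilbert}
For $\ell\ge1$, regard $\dot z=(y^{(\ell)})^2$ as a system with input $u=y^{(\ell)}$ and $n=\ell+1$ states. It is bracket generating, and nowhere flat by Lemma \ref{single}. Each polynomial $a(t)$ of degree less than $2\ell$ gives a control symmetry $X$ with
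\[
Xy=a,\qquad Xz=2\sum_{j=0}^{\ell-1}(-1)^ja^{(\ell+j)}y^{(\ell-1-j)}.
\]
Together with $\partial_z$ and the scaling $y\partial_y+2z\partial_z$, these span all directions in $z,y,\dots,y^{(2\ell)}$ wherever $y^{(2\ell)}\ne0$. So the system is $(n-1)$-transitive, and $k(n)\ge n$ for $n\ge2$.
\end{exmp}

Homogeneity is not preserved by dynamic equivalence, so it is not necessary for flatness in a given state representation. The planar vertical take-off and landing system is flat, although the control symmetry algebra computed for it in \cite{KV} has dimension eight.

\section{An Open Question}

The proof of Theorem \ref{finite} is by compactness and gives no value for $k(n)$. What is the least order of transitivity that forces generic flatness for bracket generating systems with $n$ states? Example \ref{hilbert} shows that it is at least $n$ when $n\ge2$. Is that example extremal?

\end{document}
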